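\documentclass[journal,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\mi}{\mathsf{j}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
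\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bmeta}{\bm{\eta}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bvt}{\bm{\vartheta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Linear and Cram\'er--Rao Optimal Error Bounds for Power System State Estimation with Line Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the accuracy of power system state estimation (PSSE) when the data include the voltage magnitudes at all $N$ buses and the active flows on a connected spanning subgraph. For this problem, Zhang, Madani and Lavaei bounded the error of a penalized semidefinite program by the square root of the ratio of the noise to a spectral gap. We show that, for every penalty weight above their threshold, the error of the same program is linear in the noise. The recovered voltages obey a linear bound at every bus, with a constant that involves neither the spectral gap nor $N$, and the same holds for the second-order cone relaxation. At the threshold itself the square root cannot be improved. We then determine the best possible accuracy under Gaussian noise of level $\sigma$. On every network with bounded local parameters, a non-iterative estimator has a mean-square error matrix within a factor $1+O(\sigma)$ of the Cram\'er--Rao bound, provided that $\sigma^2\ln N$ is below a constant. In this range, the global weighted least squares solution can be worse by a factor of order $N\sigma^2$. The range is optimal up to a constant: once $\sigma^2\ln N$ is large, there is a planar network with a bus whose Cram\'er--Rao bound is $O(\sigma^2)$, but whose voltage cannot be estimated by any method.
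\end{abstract}

\begin{IEEEkeywords}
Power system state estimation, conic relaxations, error bounds, Cram\'er--Rao bound, effective resistance.
\end{IEEEkeywords}

\section*{Nomenclature}

\subsection{Sets and numbers}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$R^w_{ab}$, $R_{ab}$}]
\item[$\cN$, $N$] Buses and their number.
\item[$\cM$, $M$] Measurements and their number.
\item[$\cL'$] Lines of the metered spanning subgraph $\cG'$.
\item[$\cE$] Extra measurements.
\end{IEEEdescription}

\subsection{Input signals and constants}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$R^w_{ab}$, $R_{ab}$}]
\item[$\bv$, $\bx$] True state in complex and in polar form.
\item[$\bz$, $\bmeta$] Readings and their errors.
\item[$\sigma_j$, $\sigma$] Scale of the $j$-th error, and the largest scale.
\item[$\rho$, $\rho_0$] Penalty weight and its threshold.
\item[$\bL_w$, $\bL$] Weighted and unweighted Laplacians of $\cG'$.
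\item[$R^w_{ab}$, $R_{ab}$] Corresponding effective resistances.
\item[$\bF$] Fisher information matrix.
\end{IEEEdescription}

\subsection{Variables and functions}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$R^w_{ab}$, $R_{ab}$}]
\item[$\bX$, $\bmu$] Lifted variable and dual certificate.
\item[$f(\cdot)$] Weighted least absolute value cost.
\item[$\Phi$, $\Psi$] Measurement map in local coordinates, and its inverse.
\end{IEEEdescription}

\section{Introduction}

Control centers do not observe the complex voltages of a grid directly. They infer them from noisy readings, each of which is a quadratic function of the voltages. Dispatch and security assessment rely on the result, so it matters how the estimation error depends on the noise and on the size of the network.

\subsection{Conic Relaxations of Power Flow Equations}

Quadratic readings are linear in the matrix $\bv\bv^*$. Zhu and Giannakis \cite{ZG11} used this fact to relax power system state estimation (PSSE) to a semidefinite program (SDP). Madani, Lavaei and Baldick \cite{MLB19} designed objectives that make the relaxation exact for noiseless data and small angles, and they bounded the error of a penalized version.

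The closest work to ours is that of Zhang, Madani and Lavaei \cite{ZML17}. They assume that all voltage magnitudes and the active flows on at least a spanning tree are measured. Under an explicit angle condition, they prove that the SDP and a second-order cone program (SOCP) are exact without noise. Their main result for noisy data, recalled in \eqref{eq:old}, bounds the error of the penalized SDP by $2\sqrt{\rho f(\bmeta)/(N\lambda)}$. Here $f(\bmeta)$ is a weighted $\ell_1$ norm of the noise and $\lambda$ is the spectral gap of a dual matrix. Subsequent work on conic estimators has concentrated on sparse gross errors \cite{MML20,JLSB19}.

In low-rank recovery, it is known that a dual certificate together with injectivity on the tangent space gives an error linear in the noise \cite{CL14,DW23}. The constants in that argument depend on global conditioning, which deteriorates as a power network grows.

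\subsection{Accuracy of Power System State Estimation}

The usual benchmarks for PSSE are the global weighted least squares (WLS) solution and the Cram\'er--Rao bound (CRB); see \cite{WZGS17}. Bilinear estimators \cite{GGV12} approach the former through a change of variables and linear least squares.

The most recent guarantee that we know of is due to Guzel, McRae and Zhang \cite{GMZ26}. They fix the magnitudes at their measured values and require active and reactive readings in pairs. They prove that the angle errors of a spectral estimator and of the WLS estimator are at most a multiple of the largest measurement error divided by the observability margin, provided that this ratio is small. They also ask where accurate recovery becomes impossible.

On a square grid, the bounds of \cite{ZML17} and \cite{GMZ26} both grow as a power of $N$. For \emph{linear} difference measurements, the optimal variance is an effective resistance \cite{BH07}, which on that grid grows only as $\ln N$. We are not aware of a result that gives this accuracy for the AC equations uniformly in the network size.

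\subsection{Contributions}

We strengthen the error bound of \cite{ZML17} in three steps.

First, we keep the estimator and allow arbitrary noise. Theorem~\ref{thm:linear} replaces the square root by a linear bound, removes an unknown scaling factor, and covers the SOCP. Its bound on the voltages holds at each bus with a constant determined by local data. The only added hypothesis is that the penalty weight is strictly above the threshold of \cite{ZML17}, and an example shows that this is needed.

Second, we consider Gaussian noise. Theorem~\ref{thm:crb} gives an estimator that attains the CRB up to a factor $1+O(\sigma)$, simultaneously for all linear functions of the state, whenever $\sigma^2\ln N$ is small. On a square grid, this lowers the root-mean-square error guarantee from $\sqrt{\sigma N}$ in \cite{ZML17} and $\sigma\sqrt{N\ln N}$ in \cite{GMZ26} to $\sigma\sqrt{\ln N}$.

Third, Theorem~\ref{thm:lower} shows that no estimator can have such a guarantee when $\sigma^2\ln N$ is large.

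Three statistical devices are borrowed. The removal of bias by imaginary noise is due to Stefanski and Cook \cite{St89,SC95}. The splitting of a Gaussian observation into two independent ones is standard; see \cite{RY23}. The lower bound uses two nearly indistinguishable priors, as in \cite{LNS99,CaiLow11}, although here the priors must also respect every cycle of the network. The paper is theoretical and reports no simulations.

\subsection{Notations}

Vectors and matrices are bold, and $\mi^2=-1$. The superscripts $\top$, $*$ and $\dagger$ stand for transpose, conjugate transpose and pseudoinverse. We write $\measuredangle$ for the argument, $\succeq$ for the semidefinite order, and $\be_k$ for the $k$-th unit vector. For positive line weights $w_l$, let
\begin{align*}
\bL_w&:=\sum_{l=(s,t)\in\cL'}w_l(\be_s-\be_t)(\be_s-\be_t)^\top,\\
R^w_{ab}&:=(\be_a-\be_b)^\top\bL_w^\dagger(\be_a-\be_b).
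\end{align*}
The letter $w$ is dropped when all weights equal one.

\section{Preliminaries}

\subsection{System Modeling}

Bus $k\in\cN=\{1,\ldots,N\}$, $N\ge2$, has voltage $v_k=|v_k|\me^{\mi\theta_k}\neq0$, and $\theta_1=0$. The data are
\begin{equation}
z_j=\bv^*\bM_j\bv+\eta_j,\qquad j\in\cM,
\end{equation}
with known Hermitian matrices $\bM_j$. Let $\cG'=(\cN,\cL')$ be a simple connected spanning subgraph of the network. The \emph{basic} measurements are indexed by its buses $k$ and its oriented lines $l=(s,t)$. As in the proofs of \cite{ZML17}, they are the squared magnitudes and the active flows,
\begin{subequations}\label{eq:basic}
\begin{align}
\Tr(\bM_k\bX)&=X_{kk},\\
\Tr(\bM_l\bX)&=\re(y_l)X_{ss}-\re(y_l^*X_{st}),
\end{align}
\end{subequations}
where $y_l\ne0$ is the line admittance. Any other measurements, such as injections or reactive flows, form the set $\cE$.

\subsection{Penalized Conic Relaxations}

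Given $\sigma_j>0$, put $f(\bm\nu):=\sum_j|\nu_j|/\sigma_j$. For a Hermitian matrix $\bM_0$ and $\rho>0$, the penalized SDP of \cite{ZML17} is
\begin{equation}\label{eq:sdp}
\min_{\bX\succeq\mathbf0}\ \Tr(\bM_0\bX)+\rho\sum_{j\in\cM}\frac{|z_j-\Tr(\bM_j\bX)|}{\sigma_j}.
\end{equation}
The penalized SOCP requires positive semidefiniteness only of the $2\times2$ principal submatrices on a set of lines that contains $\cL'$. For $l=(s,t)\in\cL'$, define
\begin{equation*}
\phi_l:=\theta_s-\theta_t-\measuredangle y_l,\qquad
\psi_l:=\measuredangle y_l-\measuredangle M_{0;st}.
\end{equation*}

\begin{assumption}\label{as:angle}
The nonzero off-diagonal entries of $\bM_0$ are those on the lines of $\cL'$, and $\sin\phi_l>0$ and $\sin\psi_l>0$ for all $l\in\cL'$.
\end{assumption}

This is implied by \cite[Assumption 1]{ZML17}. For a lossless line, $\sin\phi_l>0$ says that the angle across the line is less than $90^\circ$.

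A \emph{dual certificate} is a vector $\bmu\in\mathbb R^M$ such that $\bH(\bmu):=\bM_0+\sum_j\mu_j\bM_j$ is positive semidefinite and its null space is spanned by $\bv$. Let $\lambda$ be the second smallest eigenvalue of $\bH(\bmu)$ and let $\rho_0:=\max_j\sigma_j|\mu_j|$. Theorem~2 of \cite{ZML17} states that, for $\rho\ge\rho_0$, each solution $\bX$ of \eqref{eq:sdp} satisfies
\begin{equation}\label{eq:old}
\frac{\|\bX-\beta\bv\bv^*\|_F}{\sqrt{N\Tr\bX}}\le2\sqrt{\frac{\rho f(\bmeta)}{N\lambda}}
\end{equation}
for some scalar $\beta$.

Let $\bV:=\diag(\bv)$. The null spaces of $\bV^*\bH(\bmu)\bV$ and $\bL$ coincide. Hence every certificate admits weights $w_l>0$ with
\begin{equation}\label{eq:dom}
\bV^*\bH(\bmu)\bV\succeq\bL_w.
\end{equation}
The following is the line-by-line certificate of \cite[Lemma 1]{ZML17}, in polar form.

\begin{lemma}\label{lem:cert}
Under Assumption~\ref{as:angle}, set $\mu_j=0$ for $j\in\cE$ and
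\begin{align*}
w_l&=|M_{0;st}v_sv_t|\frac{\sin\psi_l}{\sin\phi_l},\quad
\mu_l=\frac{2|M_{0;st}|\sin(\phi_l+\psi_l)}{|y_l|\sin\phi_l},\\
\mu_k&=|v_k|^{-2}\sum_{l\ni k}w_l-M_{0;kk}-\sum_{l=(k,t)}\mu_l\re(y_l).
\end{align*}
Then $\bmu$ is a dual certificate and \eqref{eq:dom} is an equality.
\end{lemma}
\begin{proof}
The $(s,t)$ entry of $\bV^*\bH(\bmu)\bV$ is $v_s^*(M_{0;st}-\mu_ly_l/2)v_t$, which equals
\begin{equation*}
|M_{0;st}v_sv_t|\Big(\me^{-\mi(\phi_l+\psi_l)}-\frac{\sin(\phi_l+\psi_l)}{\sin\phi_l}\me^{-\mi\phi_l}\Big)=-w_l.
\end{equation*}
The choice of $\mu_k$ matches the diagonals.
\end{proof}

\section{Linear Error Bound for Conic Relaxations}

To recover voltages from a solution $\bX$, fix any spanning tree of $\cG'$. Set $\hat\theta_1=0$ and $\hat\theta_s-\hat\theta_t=\measuredangle X_{st}$ on its lines, with an arbitrary value if $X_{st}=0$. Put $\hat v_k:=\sqrt{X_{kk}}\,\me^{\mi\hat\theta_k}$.

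The constant in our bound is built from the local quantities
\begin{align*}
\chi_l&:=\frac{1+|\cot\phi_l|}{2},\qquad
\alpha_l:=\frac1{|y_lv_sv_t|\sin\phi_l},\\
\alpha_k&:=\frac{1+\sum_{l\ni k}\chi_l}{|v_k|^2}+\sum_{l=(k,t)}\alpha_l|\re(y_l)|.
\end{align*}
For $\rho>\rho_0$, define
\begin{equation}\label{eq:Gamma}
\Gamma:=\max\Big\{\max_{l\in\cL'}\frac{\chi_l}{w_l},\ \max_{j\in\cN\cup\cL'}\frac{\alpha_j\sigma_j}{\rho-\rho_0}\Big\}.
\end{equation}

\begin{theorem}\label{thm:linear}
Let Assumption~\ref{as:angle} hold. Take any dual certificate, any weights satisfying \eqref{eq:dom}, and any $\rho>\rho_0$. For all extra measurements and all $\bmeta\in\mathbb R^M$, every solution $\bX$ of \eqref{eq:sdp} satisfies
\begin{gather}
\sum_{k\in\cN}\Big|\frac{X_{kk}}{|v_k|^2}-1\Big|+\!\!\sum_{(s,t)\in\cL'}\!\Big|\frac{X_{st}}{v_sv_t^*}-1\Big|\le2\Gamma\rho f(\bmeta),\label{eq:lines}\\
\max_{k\in\cN}\frac{|\hat v_k-v_k|}{|v_k|}\le4\Gamma\rho f(\bmeta),\label{eq:volt}\\
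\Big|\frac{X_{ab}}{v_av_b^*}-1\Big|\le2(\Gamma+2R^w_{ab})\rho f(\bmeta),\quad\forall a,b\in\cN.\label{eq:entry}
\end{gather}
For the certificate and weights of Lemma~\ref{lem:cert}, \eqref{eq:lines} and \eqref{eq:volt} also hold for every solution of the penalized SOCP.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

In the norm used in \eqref{eq:old}, the bound \eqref{eq:entry} gives
\begin{equation*}
\frac{\|\bX-\bv\bv^*\|_F}{N}\le2\|\bv\|_\infty^2\Big(\Gamma+2\max_{a,b}R^w_{ab}\Big)\rho f(\bmeta),
\end{equation*}
which is linear in the noise and has $\beta=1$.

\begin{remark}
For the certificate of Lemma~\ref{lem:cert}, both $\rho_0$ and $\Gamma$ are maxima of quantities attached to one bus and its lines. They do not grow with $N$ when the local parameters stay bounded and $\rho-\rho_0$ is at least a fixed multiple of $\max_j\sigma_j$. If $\cG'$ is also planar, then $N\lambda=O(1)$, since a planar graph of maximum degree $d$ has Laplacian gap at most $8d/N$ \cite{ST07}. The right side of \eqref{eq:old} is then at least of order $\sqrt{\rho f(\bmeta)}$, while that of \eqref{eq:volt} is of order $\rho f(\bmeta)$. On graphs with a large spectral gap, \eqref{eq:old} can still be the smaller bound when the total noise is large.
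\end{remark}

\subsection{Path Network Example}

This example shows that neither the resistance in \eqref{eq:entry} nor the strict inequality $\rho>\rho_0$ can be dropped.

Take a path with $n=N-1$ lines $l=(k,k+1)$, admittances $y_l=-\mi$, and $\bv=\mathbf1$. The lifted active and reactive flows are $p_l=\im X_{k,k+1}$ and $q_l=X_{kk}-\re X_{k,k+1}$. Let the basic measurements be exact, with $\sigma_j=1$. Let each reactive flow be measured with $\sigma_j=1/2$ and error $\epsilon=1-\cos t$, where $0<t<\pi$. Then $f(\bmeta)=2n\epsilon$.

Choose $\bM_0=\bL-\sum_{l\in\cL'}\bM_l$. Lemma~\ref{lem:cert} gives $w_l=\mu_l=1$ and $\mu_k=0$, so $\rho_0=1$. The objective of \eqref{eq:sdp} equals
\begin{multline*}
2\sum_l\big(q_l+\rho|q_l-\epsilon|\big)+\sum_l\big(\rho|p_l|-p_l\big)\\
+X_{NN}-X_{11}+\rho\sum_k|X_{kk}-1|.
\end{multline*}
For $\rho\ge1$ it is at least $2n\epsilon$, and the positive semidefinite matrix $X_{ab}=\cos((a-b)t)$ attains this value. As $t\to0$,
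\begin{equation*}
|X_{1N}-1|/f(\bmeta)\to n/2=R_{1N}/2,
\end{equation*}
although $\Gamma\le2$ for $\rho=2$. Thus \eqref{eq:entry} is sharp up to a constant factor.

For $\rho=\rho_0$, the matrix $X_{ab}=\me^{\mi(b-a)t}$ is optimal as well. Its distance from every real multiple of $\bv\bv^*$ is at least $\sin t\sim\sqrt{f(\bmeta)/n}$. The square root in \eqref{eq:old} is therefore sharp at the threshold.

\section{Optimal Estimation under Gaussian Noise}

Theorem~\ref{thm:linear} allows all errors to act in the same direction. Independent errors should largely cancel. In this section, $\bmeta$ is Gaussian with mean zero and known covariance $\bSigma=\diag(\sigma_j^2)$, and $\sigma:=\max_j\sigma_j\le1$. The state is
\begin{equation*}
\bx:=(|v_1|,\ldots,|v_N|,\theta_2,\ldots,\theta_N)\in\mathbb R^{2N-1}.
\end{equation*}
Bus angles are now real numbers, not classes modulo $2\pi$, and $\measuredangle y_l\in(-\pi,\pi]$. Let $\bF$ be the Fisher information of all $M$ measurements at $\bx$. The CRB for unbiased estimators is $\bF^{-1}$.

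\begin{assumption}\label{as:local}
The following hold for a known number $D\ge2$.
\begin{itemize}
\item[(a)] All $|v_k|$ and $|y_l|$ lie in $[1/D,D]$, all $\phi_l$ lie in $[1/D,\pi-1/D]$, and all $\sigma_j\ge\sigma/D$.
\item[(b)] For $j\in\cM$, the entries of $\bM_j$ have modulus at most $D$. They vanish unless both indices belong to a subtree $\cT_j$ of $\cG'$ with at most $D$ buses. For a basic measurement, $\cT_j$ is its bus or its line.
\item[(c)] Each bus belongs to $\cT_j$ for at most $D$ indices $j$.
\end{itemize}
\end{assumption}

These conditions do not restrict the diameter or the spectral gap. With bounded degrees and admittances, they allow all flows on $\cL'$ and all injections at buses whose lines are in $\cL'$. Below, $c$ and $C$ denote positive constants that depend only on $D$ and may change from one occurrence to the next.

\subsection{Bias-Corrected Estimator}

We first choose coordinates in which the model is linear. Define $\bu=\bA\bx\in\mathbb R^M$ by $u_k=|v_k|$, by $u_l=\theta_s-\theta_t$, and by $u_j=0$ for $j\in\cE$. The matrix $\bA$ has full column rank, and $\bu$ lies in the box $\cU$ given by
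\begin{equation*}
u_k\in[\tfrac1D,D],\quad u_l-\measuredangle y_l\in[\tfrac1D,\pi-\tfrac1D],\quad u_j=0\ \ (j\in\cE).
\end{equation*}
For $j\in\cE$, let
\begin{equation*}
m_j(\bu):=\sum_{a,b\in\cT_j}M_{j;ab}\,u_au_b\,\me^{\mi\delta_{ab}(\bu)},
\end{equation*}
where $\delta_{ab}(\bu)$ is the signed sum of the $u_l$ along the path in $\cT_j$ that gives $\theta_b-\theta_a$ when $\bu=\bA\bx$. The function $m_j$ is entire, and it is real for real $\bu$. Define $\Phi$ on $\mathbb R^M$ by
\begin{align*}
\Phi_k(\bu)&=u_k^2,\qquad \Phi_j(\bu)=m_j(\bu)+u_j\quad(j\in\cE),\\
\Phi_l(\bu)&=\re(y_l)u_s^2-|y_l|u_su_t\cos(u_l-\measuredangle y_l).
\end{align*}
Then $\bz=\Phi(\bA\bx)+\bmeta$. On a neighborhood of $\cU$, the inverse of $\Phi$ is
\begin{subequations}\label{eq:Psi}
\begin{align}
\Psi_k(\bz)&=\sqrt{z_k},\\
\Psi_l(\bz)&=\measuredangle y_l+\arccos\frac{\re(y_l)z_s-z_l}{|y_l|\sqrt{z_s}\sqrt{z_t}},\\
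\Psi_j(\bz)&=z_j-m_j(\Psi(\bz))\quad(j\in\cE).
\end{align}
\end{subequations}
The last line is explicit because $m_j$ uses only basic coordinates. The first two lines are the line-by-line solution of the noiseless problem, which appears in the three-bus example of \cite{ZML17}.

Let $\cI_j$ consist of $j$ and the buses and lines of $\cT_j$. Both $\Phi_j$ and $\Psi_j$ depend only on the coordinates in $\cI_j$. We extend \eqref{eq:Psi} to complex $\bz$ using principal branches.

\begin{lemma}\label{lem:holo}
There are $r,B>0$, depending only on $D$, with the following property. For all $\bu\in\cU$ and $j\in\cM$, the function $\Psi_j$ is holomorphic and bounded by $B$ on the set where $|z_i-\Phi_i(\bu)|<2r$ for all $i\in\cI_j$.
\end{lemma}
\begin{proof}
At $\bz=\Phi(\bu)$, we have $z_k\ge D^{-2}$, and the argument of each arccosine has modulus at most $\cos(1/D)<1$. Within distance $D^{-2}/2$ in each coordinate, the square roots are holomorphic and this argument has gradient at most $C$. For small $r$ it therefore stays in the open unit disc, where the arccosine is holomorphic and bounded. Finally, $m_j$ is entire and has at most $D^2$ terms with bounded coefficients.
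\end{proof}

\begin{remark}[Bias of WLS]\label{rem:wls}
Substituting the readings into \eqref{eq:Psi} does not attain the CRB. Take a path with $y_l=-\mi$, unit magnitudes, line angles $\pi/6$, $\sigma_j=\sigma$ and $\cE=\emptyset$. If $\sigma^2\ln N\le c$, the event $\|\bmeta\|_\infty\le r$ has probability at least $1/2$. On this event, $\bA^{-1}\Psi(\bz)$ has zero residual. It is thus the global WLS solution among states with $\phi_l\in(0,\pi)$.

Here $\Psi_l=\arcsin(z_l/\sqrt{z_sz_t})$, and its three pure second derivatives are positive at the true readings. Conditionally on the event, the errors are still independent and symmetric. By Taylor's formula, each line angle has a conditional bias of at least $c\sigma^2$, so
\begin{equation*}
\E(\hat\theta_N-\theta_N)^2\ge cN^2\sigma^4.
\end{equation*}
The CRB for $\theta_N$ is $O(N\sigma^2)$, by \eqref{eq:Fres} below. The WLS solution loses a factor of order at least $N\sigma^2$.
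\end{remark}

To remove the bias, we add imaginary noise of the same variance as the real noise. The total error is then rotationally symmetric in each coordinate, and a holomorphic function averages to its value at the center. Let $\bar\Psi_j$ be $\re\Psi_j$ clipped to $[-B,B]$, with value zero where $\Psi_j$ is undefined. Let $\Phi'$ be the Jacobian of $\Phi$. The estimator is as follows.
\begin{itemize}
\item[i)] Draw $\bmeta'$ and $\bmeta''$ from the law of $\bmeta$, independently of each other and of $\bz$.
\item[ii)] Let $\tilde\bu$ be the projection of $\bar\Psi(\bz-\sigma^{-1/2}\bmeta')$ onto $\cU$.
\item[iii)] Let $\hat\bu:=\bar\Psi\big(\bz+\sigma^{1/2}\bmeta'+\mi(1+\sigma)^{1/2}\bmeta''\big)$.
\item[iv)] Return
\begin{equation}\label{eq:gls}
\hat\bx:=\argmin_{\bx'\in\mathbb R^{2N-1}}\big\|\bSigma^{-1/2}\Phi'(\tilde\bu)(\hat\bu-\bA\bx')\big\|_2.
\end{equation}
\end{itemize}
This takes $O(N)$ evaluations of elementary functions and one sparse linear least squares problem. No initial guess is needed.

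\subsection{Attainment of the Cram\'er--Rao Bound}

\begin{theorem}\label{thm:crb}
Under Assumption~\ref{as:local}, the estimator \eqref{eq:gls} satisfies
\begin{equation*}
\E(\hat\bx-\bx)(\hat\bx-\bx)^\top\preceq\big(1+C\sigma+CN\me^{-c/\sigma^2}\big)\bF^{-1}.
\end{equation*}
In particular, there is $c_0=c_0(D)>0$ such that the factor on the right is at most $1+C\sigma$ whenever $\sigma^2\ln N\le c_0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:crb}.
\end{proof}

The next result expresses this accuracy in terms of the graph. It also shows that biased estimators cannot improve its order.

\begin{corollary}\label{cor:res}
Let Assumption~\ref{as:local} hold.
\begin{itemize}
\item[(i)] Form $\hat\bv$ from $\hat\bx$ after clipping the magnitudes to $[1/D,D]$. If $\sigma^2\ln N\le c_0$, then
\begin{align}
\E|\hat v_k-v_k|^2&\le C\sigma^2(1+R_{1k}),\quad\forall k\in\cN,\label{eq:busmse}\\
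\E\frac{\|\hat\bv\hat\bv^*-\bv\bv^*\|_F^2}{N^2}&\le C\sigma^2\frac{\Tr\bL^\dagger}{N}.\label{eq:frobmse}
\end{align}
\item[(ii)] Suppose that the bounds on $|v_k|$ and $\phi_l$ in Assumption~\ref{as:local} hold with slack $C\sigma$. For each $\bg\ne\mathbf0$, there is a second state $\bx'$ satisfying that assumption such that every estimator of the linear function $\bg^\top\bx$ has mean-square error at least $c\,\bg^\top\bF^{-1}\bg$ at $\bx$ or at $\bx'$.
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:res}.
\end{proof}

Table~\ref{tab:grid} compares the guarantees on a $\sqrt N\times\sqrt N$ grid with magnitudes and active and reactive line flows. Local parameters and multipliers are taken to be of order one. The typical orders are then $\rho\asymp\sigma$, $f(\bmeta)\asymp N$, $\lambda\asymp1/N$ and $\|\bmeta\|_\infty\asymp\sigma\sqrt{\ln N}$. The observability margin has order $N^{-1/2}$, and $\Tr\bL^\dagger\asymp N\ln N$. The first two rows are deterministic bounds, which hold for other noise as well. Theorem~\ref{thm:linear} is of that kind and gives $\sigma N$, the square of the first row.

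\begin{table}[t]
\centering
\caption{Orders of root-mean-square error guarantees on a square grid with Gaussian noise.}\label{tab:grid}
\begin{tabular}{|l|c|c|}
\hline
Result & Bound & Bound is small when\\ \hline
\cite[Thm.~2]{ZML17} & $\sqrt{\sigma N}$ & $\sigma\ll N^{-1}$\\
\cite[Thms.~5, 6]{GMZ26} & $\sigma\sqrt{N\ln N}$ & $\sigma\ll(N\ln N)^{-1/2}$\\
Corollary~\ref{cor:res} & $\sigma\sqrt{\ln N}$ & $\sigma\ll(\ln N)^{-1/2}$\\ \hline
\end{tabular}
\end{table}

\subsection{Necessity of the Noise Threshold}

Let $n\ge2$ be a power of two. Take two complete binary trees with $n$ leaves each, rooted at buses $1$ and $b$. Join corresponding leaves by disjoint paths of $n$ lines, oriented toward the tree of bus $1$. This network is planar, has maximum degree three, and has $N=n^2+3n-2$ buses. By symmetry,
\begin{equation*}
R_{1b}=2(1-1/n)+1<3.
\end{equation*}
Let every line have admittance $-\mi$. Measure all squared magnitudes, and the active and reactive flows at the sending end of every line, each with standard deviation $\sigma\le1$.

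Consider the states with unit magnitudes and line angles of at most $30^\circ$ in absolute value. They satisfy Assumption~\ref{as:local} with $D=7$. By \eqref{eq:Fres}, the CRB for the magnitude and angle of $v_b$ is $O(\sigma^2)$ for every $n$. By \eqref{eq:busmse}, an error of this order is achieved when $\sigma^2\ln N\le c_0$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. If $\sigma^2\ln N\ge C_0$ on this network, then every estimator, randomized or not, has
\begin{equation*}
\E|\hat v_b-v_b|^2\ge0.99
\end{equation*}
at one of these states.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The estimate $\hat v_b=0$ has error one, so in the worst case the data are of almost no use at bus $b$. The conclusion persists if the reactive meters are removed. Thus $(\ln N)^{-1/2}$ is the order of the largest noise level at which the CRB can be attained uniformly over networks.

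\section{Conclusions}

The error of the penalized conic relaxations of \cite{ZML17} is linear in the noise once the penalty weight exceeds its threshold, and the constant for the recovered voltages depends only on local data. Under Gaussian noise, a bias-corrected form of the line-by-line solution attains the CRB up to a factor $1+O(\sigma)$ when $\sigma^2\ln N$ is small. No estimator does so on all networks when $\sigma^2\ln N$ is large.

The threshold is determined only up to a constant factor, and our value of $C_0$ is very large. The constants in Theorem~\ref{thm:crb} depend on the spread of the admittances, which can be wide in practice. That theorem also requires known noise variances and does not cover gross errors.

\appendix

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Put $Z_{ab}:=X_{ab}/(v_av_b^*)$, so that $\bX=\bV\bZ\bV^*$. Define
\begin{gather*}
\vartheta_j:=\Tr(\bM_j(\bX-\bv\bv^*)),\quad d_k:=Z_{kk}-1=\frac{\vartheta_k}{|v_k|^2},\\
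e_l:=Z_{ss}+Z_{tt}-2\re Z_{st},\quad E:=\Tr(\bL_w\bZ)=\sum_lw_le_l.
\end{gather*}
In both relaxations $e_l\ge0$. Also $\Tr(\bH(\bmu)\bX)\ge E$. For the SDP this follows from \eqref{eq:dom}, and for the SOCP from the equality in Lemma~\ref{lem:cert}.

As in \cite{ZML17}, comparison with the feasible point $\bv\bv^*$ and the triangle inequality give
\begin{equation*}
\Tr(\bM_0(\bX-\bv\bv^*))+\rho f(\bvt)\le2\rho f(\bmeta).
\end{equation*}
The first term equals $\Tr(\bH(\bmu)\bX)-\bmu^\top\bvt$. Hence
\begin{equation}\label{eq:budget}
E+(\rho-\rho_0)f(\bvt)\le2\rho f(\bmeta).
\end{equation}
The proof of \eqref{eq:old} uses only the first term on the left. We use both.

\emph{Entries on lines.} We have $\re Z_{st}-1=(d_s+d_t-e_l)/2$. By \eqref{eq:basic},
\begin{equation*}
\vartheta_l=\re(y_l)\vartheta_s-|y_lv_sv_t|\re\big(\me^{\mi\phi_l}(Z_{st}-1)\big).
\end{equation*}
Solving for the imaginary part gives
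\begin{equation*}
\im Z_{st}=\alpha_l(\vartheta_l-\re(y_l)\vartheta_s)+(\re Z_{st}-1)\cot\phi_l.
\end{equation*}
Therefore
\begin{equation*}
|Z_{st}-1|\le\chi_l(|d_s|+|d_t|+e_l)+\alpha_l\big(|\vartheta_l|+|\re(y_l)\vartheta_s|\big).
\end{equation*}
Let $\Xi$ be the left side of \eqref{eq:lines}. Summation yields
\begin{equation*}
\Xi\le\!\sum_{j\in\cN\cup\cL'}\!\alpha_j|\vartheta_j|+\sum_l\chi_le_l\le\Gamma\big((\rho-\rho_0)f(\bvt)+E\big).
\end{equation*}
Together with \eqref{eq:budget}, this proves \eqref{eq:lines}.

\emph{Voltages.} The ratio $\hat v_k/v_k$ is $\sqrt{Z_{kk}}$ times the product of the phases $\me^{\pm\mi\measuredangle Z_{st}}$ along the tree path from $1$ to $k$. We have $|\sqrt{Z_{kk}}-1|\le|d_k|$. For any complex $Z$, including zero with any phase, $|\me^{\mi\measuredangle Z}-1|\le2|Z-1|$. Telescoping the product gives $|\hat v_k/v_k-1|\le2\Xi$, which proves \eqref{eq:volt}.

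\emph{All entries.} Now let $\bZ\succeq\mathbf0$. The case $a=b$ follows from \eqref{eq:lines}, so fix $a\ne b$ and write $R=R^w_{ab}$. Solve $\bL_w\mathbf h=\be_a-\be_b$ with $h_a=-h_b=R/2$, and put $\iota_l:=w_l(h_s-h_t)$. The maximum principle gives $|h_k|\le R/2$. Also $|\iota_l|\le1$, because the currents across each level cut of $\mathbf h$ have a common direction and sum to one. For every $\bg\in\mathbb C^N$,
\begin{equation}\label{eq:flow}
\sum_l\iota_l(g_s-g_t)=g_a-g_b.
\end{equation}
In particular, $\sum_l\iota_l^2/w_l=R$. We claim that
\begin{align}
0\le Z_{aa}+Z_{bb}-2\re Z_{ab}&\le RE,\label{eq:real}\\
\Big|\im Z_{ab}-\sum_l\iota_l\im Z_{st}\Big|&\le\tfrac32RE.\label{eq:imag}
\end{align}
By decomposing $\bZ$ into rank-one terms, it suffices to treat $\bZ=\bm\xi\bm\xi^*$. Then $E=\sum_lw_l|\xi_s-\xi_t|^2$, and \eqref{eq:real} follows from \eqref{eq:flow} and the Cauchy--Schwarz inequality.

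Adding a constant $\tau$ to all entries of $\bm\xi$ changes $\im(\xi_s\xi_t^*)$ by $\im((\xi_s-\xi_t)\tau^*)$. By \eqref{eq:flow}, neither side of \eqref{eq:imag} changes. We may thus assume $\xi_a=-\xi_b$, so that $\im Z_{ab}=0$. Set
\begin{align*}
\zeta_l&:=\tfrac12(\xi_s-\xi_t)(\xi_s+\xi_t)^*=\tfrac12(|\xi_s|^2-|\xi_t|^2)+\mi\im Z_{st},\\
T&:=\tfrac12\sum_lw_l(h_s-h_t)^2(|\xi_s|^2+|\xi_t|^2).
\end{align*}
The Cauchy--Schwarz inequality gives $\sum_l|\iota_l\zeta_l|\le\sqrt{TE}$. To bound $T$, we argue as in Caccioppoli's inequality and apply \eqref{eq:flow} to $g_k=h_k|\xi_k|^2$:
\begin{equation*}
T+\sum_l\iota_l(h_s+h_t)\re\zeta_l=\frac R4|\xi_a-\xi_b|^2\le\frac{R^2E}4.
\end{equation*}
Thus $T\le R^2E/4+R\sqrt{TE}$, and so $\sqrt{TE}\le\frac{1+\sqrt2}2RE$. This proves \eqref{eq:imag}.

Finally, \eqref{eq:real} and \eqref{eq:imag} give
\begin{equation*}
|Z_{ab}-1|\le\frac{|d_a|+|d_b|}2+\sum_l|\im Z_{st}|+2RE\le\Xi+2RE.
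\end{equation*}
Now \eqref{eq:entry} follows from \eqref{eq:lines} and \eqref{eq:budget}.

\subsection{Proof of Theorem~\ref{thm:crb}}\label{app:crb}

\emph{Step 1: Local estimates.} By Assumption~\ref{as:local}, $|\cI_j|\le2D$, each index lies in at most $D$ of the sets $\cI_j$, and $M\le DN$. Each $\cI_j$ therefore meets at most $2D^2$ of these sets. Also, $i\in\cI_j$ implies $\cI_i\subseteq\cI_j$.

For $\bu\in\cU$, define
\begin{equation*}
\bJ(\bu):=\Psi'(\Phi(\bu))=\Phi'(\bu)^{-1},\quad \bS(\bu):=\bJ(\bu)\bSigma\bJ(\bu)^\top.
\end{equation*}
The entries of $\Phi'(\bu)$ are bounded by $C$. So are those of $\bJ(\bu)$, by Lemma~\ref{lem:holo} and Cauchy's estimates. Both matrices have at most $2D$ nonzero entries in each row and column, so their spectral norms are at most $C$. Hence
\begin{equation}\label{eq:S}
c\sigma^2\bI\preceq\bS(\bu)\preceq C\sigma^2\bI,\qquad\forall\bu\in\cU.
\end{equation}
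Row $j$ of $\bJ(\bu)$ depends only on the coordinates in $\cI_j$. By Cauchy's estimates for second derivatives, it is $C$-Lipschitz on the convex set $\cU$.

From now on, let $\bu=\bA\bx$, $\bJ=\bJ(\bu)$ and $\bS=\bS(\bu)$. The mean of $\bz$ has Jacobian $\bJ^{-1}\bA$ with respect to $\bx$, so
\begin{equation}\label{eq:F}
\bF=\bA^\top\bS^{-1}\bA.
\end{equation}
For $\bom\in\mathbb C^M$, put $|\bom|_j:=\max_{i\in\cI_j}|\omega_i|$. Then
\begin{align}
|\bar\Psi_j(\Phi(\bu)+\bom)-u_j|&\le C|\bom|_j,\label{eq:t1}\\
|\bar\Psi_j(\Phi(\bu)+\bom)-u_j-(\bJ\re\bom)_j|&\le C|\bom|_j^2.\label{eq:t2}
\end{align}
Indeed, if $|\bom|_j\le r$, no clipping occurs, and these follow from Taylor's formula because $\bJ$ is real. Otherwise they follow from $|\bar\Psi_j|\le B$ and $|u_j|\le B$.

\emph{Step 2: Error of $\hat\bu$.} Let
\begin{equation*}
\bom:=\bmeta+\sigma^{1/2}\bmeta'+\mi(1+\sigma)^{1/2}\bmeta''.
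\end{equation*}
Its coordinates are independent and rotationally symmetric, and
\begin{equation*}
\mathbb P(|\omega_i|>r)=\me^{-r^2/(2(1+\sigma)\sigma_i^2)}\le\varepsilon:=\me^{-r^2/(4\sigma^2)}.
\end{equation*}
Condition on the moduli $|\omega_i|$. The phases are then independent and uniform. If $|\bom|_j\le r$, the mean value property in each variable shows that $\hat u_j$ has conditional mean exactly $u_j$. It follows that $|\E\hat u_j-u_j|\le4BD\varepsilon$.

Write $\hat\bu-\bu=\bJ\re\bom+\bq$. Then $\|\E\bq\|_2^2\le CN\varepsilon^2$, and $\E q_j^2\le C\sigma^4$ by \eqref{eq:t2}. The variables $q_i$ and $q_j$ are independent unless $\cI_i$ meets $\cI_j$. The covariance of $\bq$ thus has at most $2D^2$ nonzero entries per row, and
\begin{equation*}
\E\bq\bq^\top\preceq C(\sigma^4+N\varepsilon^2)\bI.
\end{equation*}
The covariance of $\bJ\re\bom$ is $(1+\sigma)\bS$. Apply the inequality $(s+t)^2\le(1+\sigma)s^2+(1+1/\sigma)t^2$ in each direction to obtain
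\begin{align}
\E(\hat\bu-\bu)(\hat\bu-\bu)^\top&\preceq(1+\sigma)^2\bS+C(\sigma^3+N\varepsilon^2/\sigma)\bI\notag\\
&\preceq(1+C\sigma+CN\varepsilon)\bS.\label{eq:uhat}
\end{align}
The last step uses \eqref{eq:S} and $\varepsilon/\sigma^3\le C$.

\emph{Step 3: Error of the weights.} The Gaussian vectors $\bmeta-\sigma^{-1/2}\bmeta'$ and $\bmeta+\sigma^{1/2}\bmeta'$ are uncorrelated. Hence $\tilde\bu$ is independent of $\hat\bu$. The coordinates of the first vector have variance at most $2\sigma$. Projection onto the box $\cU$ does not increase any coordinate error, so \eqref{eq:t1} gives $\E(\tilde u_j-u_j)^2\le C\sigma$.

Let $\tilde\bS:=\bS(\tilde\bu)$. By the Lipschitz property in Step~1, $\E(\tilde S_{ij}-S_{ij})^2\le C\sigma^5$. These entries vanish unless $\cI_i$ meets $\cI_j$. Consequently, for every deterministic vector $\ba$,
\begin{equation}\label{eq:weights}
\E\|(\tilde\bS-\bS)\ba\|_2^2\le C\sigma^5\|\ba\|_2^2.
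\end{equation}

\emph{Step 4: Least squares.} Fix $\bg\in\mathbb R^{2N-1}$ and set
\begin{equation*}
\ba:=\bS^{-1}\bA\bF^{-1}\bg,\qquad
\tilde\ba:=\tilde\bS^{-1}\bA(\bA^\top\tilde\bS^{-1}\bA)^{-1}\bg.
\end{equation*}
By \eqref{eq:gls} and \eqref{eq:F},
\begin{equation*}
\bg^\top(\hat\bx-\bx)=\tilde\ba^\top(\hat\bu-\bu),\qquad \ba^\top\bS\ba=\bg^\top\bF^{-1}\bg.
\end{equation*}
The vector $\bd:=\tilde\ba-\ba$ satisfies $\bA^\top\bd=\mathbf0$. It is therefore orthogonal to $\bS\ba$ and to $\tilde\bS\tilde\ba$, which gives
\begin{equation*}
\bd^\top\tilde\bS\bd=\bd^\top(\bS-\tilde\bS)\ba.
\end{equation*}
By \eqref{eq:S} and \eqref{eq:weights}, $\E\|\bd\|_2^2\le C\sigma\|\ba\|_2^2$. Hence
\begin{equation*}
\E\,\tilde\ba^\top\bS\tilde\ba=\ba^\top\bS\ba+\E\,\bd^\top\bS\bd\le(1+C\sigma)\bg^\top\bF^{-1}\bg.
\end{equation*}
Since $\tilde\ba$ is independent of $\hat\bu$, \eqref{eq:uhat} yields
\begin{equation*}
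\E(\bg^\top(\hat\bx-\bx))^2\le(1+C\sigma+CN\varepsilon)\bg^\top\bF^{-1}\bg.
\end{equation*}
This is the first assertion. If $\sigma^2\ln N\le c_0:=r^2/8$, then $N\varepsilon\le\me^{-r^2/(8\sigma^2)}\le C\sigma$, which gives the second.

\subsection{Proof of Corollary~\ref{cor:res}}\label{app:res}

Equations \eqref{eq:S} and \eqref{eq:F} imply
\begin{equation}\label{eq:Fres}
c\sigma^2(\bA^\top\bA)^{-1}\preceq\bF^{-1}\preceq C\sigma^2(\bA^\top\bA)^{-1}.
\end{equation}
The matrix $\bA^\top\bA$ is block diagonal. One block is the identity, and the other is $\bL$ with row and column $1$ deleted.

(i) By Theorem~\ref{thm:crb} and \eqref{eq:Fres}, each magnitude has mean-square error at most $C\sigma^2$, and each difference $\theta_a-\theta_b$ has mean-square error at most $C\sigma^2R_{ab}$. Clipping does not increase the magnitude errors. This gives \eqref{eq:busmse} and
\begin{equation*}
\E|\hat v_a\hat v_b^*-v_av_b^*|^2\le C\sigma^2(1+R_{ab}).
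\end{equation*}
To obtain \eqref{eq:frobmse}, sum over $a$ and $b$. Use $\sum_{a,b}R_{ab}=2N\Tr\bL^\dagger$ and $\Tr\bL^\dagger\ge(N-1)/(2D)$.

(ii) Let $\bx':=\bx+\bF^{-1}\bg/\sqrt{\bg^\top\bF^{-1}\bg}$. Then $(\bx'-\bx)^\top\bF(\bx'-\bx)=1$, so $\|\bA(\bx'-\bx)\|_2\le C\sigma$ by \eqref{eq:Fres}. The slack ensures that $\bA\bx'\in\cU$. Since $\Phi$ is $C$-Lipschitz on $\cU$,
\begin{equation*}
\|\bSigma^{-1/2}(\Phi(\bA\bx')-\Phi(\bA\bx))\|_2\le C.
\end{equation*}
The minimum of the two Gaussian densities therefore has integral at least $c$. The two target values differ by $\sqrt{\bg^\top\bF^{-1}\bg}$, so the two squared errors of any estimate sum to at least $\bg^\top\bF^{-1}\bg/2$. Integrating against the minimum of the densities proves the claim.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct two priors, with $v_b=1$ and $v_b=-1$, under which the data have almost the same law. In this proof, $c$ and $C$ are absolute constants that do not depend on $C_0$. Since $N\le n^3$, we have $\ln n\ge\sigma^2\ln n\ge C_0/3$. We may thus take $n$ as large as needed by increasing $C_0$. Set
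\begin{equation*}
q:=\Big\lfloor\frac{\ln n}{24}\Big\rfloor,\quad Q:=2q+1,\quad h:=\frac\pi{6q},\quad\Delta:=\frac\pi n,
\end{equation*}
and let $\Lambda:=\{-qh,\ldots,-h,0,h,\ldots,qh\}$. For large $C_0$, we have $h\le\sigma$.

A line with angle $t$ and unit end magnitudes has readings with mean $(\sin t,1-\cos t)$ and covariance $\sigma^2\bI$. Let $p_t$ be their density. At each point of $\mathbb R^2$, it is an entire, $2\pi$-periodic function of $t$. Gaussian integration gives, for complex $t$,
\begin{equation}\label{eq:growth}
\|p_t\|_1=\exp\big(\sinh^2(\im t)/(2\sigma^2)\big).
\end{equation}

\emph{Step 1: Two laws for a line angle.} Let $\nu_0$ be uniform on $\Lambda$. We first shift a small signed part of its mass by multiples of $2\pi$, which the meters cannot detect. We then move that mass back to $\Lambda$ by interpolation.

Let $\kappa_0,\ldots,\kappa_{11}$ be the Lagrange basis polynomials for the nodes $0,2\pi,\ldots,22\pi$, evaluated at $\Delta$. They sum to one and are within $C/n$ of $(1,0,\ldots,0)$. They reproduce polynomials of degree at most $11$, so Taylor's formula gives
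\begin{equation}\label{eq:kappa}
\Big|\sum_{i=0}^{11}\kappa_i\me^{2\pi\mi i\omega}-\me^{\mi\omega\Delta}\Big|\le C\omega^{12},\qquad\forall\omega\in\mathbb R.
\end{equation}
The signed measure $\gamma:=\sum_i\kappa_i\nu_0(\cdot-2\pi i)-\nu_0$ has total mass zero, total variation at most $C/n$, and support in $[-70,70]$.

Let $\ell_\delta$, $\delta\in\Lambda$, be the Lagrange basis for $\Lambda$, and define
\begin{equation*}
\nu_1(\delta):=\frac1Q+\int\ell_\delta\,\mathrm d\gamma.
\end{equation*}
These numbers sum to one. For $|t|\le70$,
\begin{equation*}
|\ell_\delta(t)|\le\frac{71^{2q}}{h^{2q}(q!)^2}\le\Big(\frac{426\,\me}\pi\Big)^{2q}\le\me^{12q}\le\sqrt n.
\end{equation*}
Hence $\nu_1(\delta)\ge1/Q-C/\sqrt n\ge1/(2Q)$, and $\nu_1$ is a probability law on $\Lambda$.

For $\alpha\in\{0,1\}$ and real $\omega$, define
\begin{equation*}
W_\alpha(\omega):=\sum_{\delta\in\Lambda}\nu_\alpha(\delta)\,\me^{\mi\omega(\delta-\alpha\Delta)}p_\delta\in L^1(\mathbb R^2).
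\end{equation*}
Both functions have norm at most one. The next two steps show that
\begin{equation}\label{eq:tensor}
\|W_1(\omega)^{\otimes n}-W_0(\omega)^{\otimes n}\|_1\le Cn^{-3},\qquad|\omega|\le\pi/h.
\end{equation}

\emph{Step 2: Frequencies $|\omega|\le n^{-1/3}$.} Put $G(t):=\me^{\mi\omega t}p_t$ and $K:=1+71\me^{60}$. For $|t|\le70$, Hermite's remainder formula gives, pointwise on $\mathbb R^2$,
\begin{equation*}
G(t)-\sum_\delta\ell_\delta(t)G(\delta)=\frac1{2\pi\mi}\oint_{|s|=K}\frac{G(s)}{s-t}\prod_{\delta\in\Lambda}\frac{t-\delta}{s-\delta}\,\mathrm ds.
\end{equation*}
The product has modulus at most $\me^{-60Q}\le Cn^{-5}$. If $C_0\ge2\sinh^2K$, then \eqref{eq:growth} gives $\|G(s)\|_1\le\me^Kn$ on the contour. The interpolation error thus has $L^1$ norm at most $Cn^{-4}$. Integrating it against $\gamma$ yields
\begin{equation*}
\Big\|\int G\,\mathrm d\nu_1-\int G\,\mathrm d(\nu_0+\gamma)\Big\|_1\le Cn^{-4}.
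\end{equation*}
The first integral is $\me^{\mi\omega\Delta}W_1(\omega)$. By the periodicity of $p_t$, the second is $\big(\sum_i\kappa_i\me^{2\pi\mi i\omega}\big)W_0(\omega)$. With \eqref{eq:kappa}, we obtain $\|W_1(\omega)-W_0(\omega)\|_1\le Cn^{-4}$. Telescoping the tensor product gives \eqref{eq:tensor}.

\emph{Step 3: Frequencies $n^{-1/3}<|\omega|\le\pi/h$.} The means of $p_0$ and $p_h$ are at most $h\le\sigma$ apart, so $\int\min(p_0,p_h)\ge1/2$. Both $\nu_\alpha(0)p_0$ and $\nu_\alpha(h)p_h$ dominate $\min(p_0,p_h)/(2Q)$. Separate this common part before applying the triangle inequality. This gives
\begin{equation*}
\|W_\alpha(\omega)\|_1\le1-\frac{2-|1+\me^{\mi\omega h}|}{4Q}\le1-\frac{c}{n^{2/3}q^3}.
\end{equation*}
Each tensor power has norm at most $\exp(-cn^{1/3}/q^3)\le Cn^{-3}$, which proves \eqref{eq:tensor} in this range.

\emph{Step 4: The cycle constraints.} Draw the $n$ angles of a path independently from $\nu_\alpha$. Let $s_\alpha$ be the probability that they sum to $\alpha\pi$. Let $P_\alpha$ be the density of the readings on the path, conditional on this event (any density if $s_\alpha=0$). Since $\pi\in h\mathbb Z$, Fourier inversion on this lattice gives
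\begin{equation*}
s_\alpha P_\alpha=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}W_\alpha(\omega)^{\otimes n}\,\mathrm d\omega.
\end{equation*}
By \eqref{eq:tensor}, both $\|s_1P_1-s_0P_0\|_1$ and $|s_1-s_0|$ are at most $Cn^{-3}$.

Under $\nu_0$, the sum of $n/2$ angles is symmetric and takes at most $nq+1$ values. The number $s_0$ is the sum of the squares of their probabilities, so $s_0\ge1/(nq+1)$. It follows that $s_1>0$ and
\begin{equation}\label{eq:path}
\|P_1-P_0\|_1\le Cq/n^2.
\end{equation}

Define prior $\alpha$ as follows. All magnitudes equal one. The buses in the tree of bus $1$ have angle $0$, and those in the tree of bus $b$ have angle $\alpha\pi$. The $n$ paths receive their line angles independently from the conditional law above. Every path then has total angle $\alpha\pi$. Each draw is therefore a valid state, with line angles of at most $30^\circ$ and with $v_b=(-1)^\alpha$.

The magnitude readings and the flows in the two trees are independent of the path flows, and have the same law under both priors. By \eqref{eq:path}, the two laws of the complete data are within total variation $Cq/n$. Moreover, $|\hat v_b-1|^2+|\hat v_b+1|^2\ge2$ for every estimate. The average of the two Bayes risks is thus at least $1-Cq/n$, which exceeds $0.99$ when $C_0$ is large. Some state in the support of one of the priors has at least this risk.

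\end{document}
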